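\documentclass[a4paper,11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\inv}{\mathrm{inv}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{The}{Theorem}[section]
\newtheorem{Lem}[The]{Lemma}
\newtheorem{Cor}[The]{Corollary}
\newtheorem{Ass}{Assumption}
\theoremstyle{definition}
\newtheorem{Rmk}[The]{Remark}
\newtheorem{Exp}{Example}

\begin{document}

\title{A short proof of the two-parameter limit theorem for randomly occurring change points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the log-likelihood ratio for one small change in an exponential family, as a function of both the candidate and the true location of the change. Milbradt's limit theorem states that, for normal data, its linear part converges to a Gaussian process with two time parameters. We observe that this linear part is, up to a uniformly small error, a bounded weight times a scalar CUSUM process. The theorem then follows from Donsker's theorem and one continuous linear map, and normality is not needed. The argument also corrects the limit covariance. The formula originally stated holds when the two regimes are driven by the same noise. For independent regimes, as originally assumed, it needs one more term. A single proof covers both cases.
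\end{abstract}

\section{Introduction}

Likelihood ratio methods for a change in the parameters of a distribution are well understood when the time of the change is deterministic (cf.\ e.g.\ Gombay and Horv\'ath \cite{GH96} and Cs\"org\H{o} and Horv\'ath \cite{CH97}). Random but exogenous changes in the mean are treated by Eichinger and Kirch \cite{EK18}. In order to allow a change point that depends on the data, Milbradt \cite{M22} studies the log-likelihood ratio simultaneously for all candidate locations $t$ and all true locations $\lambda$. The main result of that work, \cite[Theorem 4.5]{M22}, is a functional limit theorem for the first order term $Z_n(t,\lambda)$ of this statistic. Its proof, the only one we know of, first establishes tightness. It then computes second and mixed fourth moments in four cases and applies the fourth moment theorem of Nualart and Peccati \cite{NP05}. This last step is the reason for assuming normal observations.

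In this note we replace these steps by a factorization. With
\[g(t,\lambda)=\frac{t\wedge\lambda-t\lambda}{t(1-t)}\in[0,1],\]
the centered observations before the candidate location enter $Z_n$, to first order, with weight $(1-t)g(t,\lambda)$, and the remaining ones with weight $-tg(t,\lambda)$. Hence $Z_n$ is approximately $g$ times a cumulative sum (CUSUM) process, which is a fixed continuous linear image of two scalar random walks. Tightness and Gaussianity are inherited from the random walks, and the covariance is a single integral. The proof applies to every nondegenerate exponential family.

One point of the statement has to be corrected. The process $Z_n$ is built from a pre-change and a post-change sequence. These are declared independent in \cite{M22}, but the covariance is computed there as if their partial sums had the same Brownian limit. Read literally, the covariance formula is therefore false (cf.\ Example \ref{ex:cov}). We prove both repaired versions at once. Under exactly the hypotheses of \cite{M22}, we obtain the asserted convergence to a centered Gaussian process on the whole square $[0,1]^2$, with the corrected covariance. If the two sequences are generated from common noise, we obtain exactly the covariance stated in \cite{M22}.

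The tools are known. Donsker's theorem and a linearization of the coefficients of $Z_n$ already appear in the tightness part of \cite{M22} (cf.\ equation (4.10) there). Passing from partial sums to a Brownian bridge by a continuous map is classical (cf.\ e.g.\ \cite{B99,HK02}). The numerator of $g$ is the familiar drift of a CUSUM process under a single change (cf.\ e.g.\ Hjort and Koning \cite[Section 4.3]{HK02} and Dehling, Vuk, and Wendler \cite{DVW23}). What we add is that the linearized process factorizes, uniformly in both parameters, so that nothing else is required.

\medskip
\noindent\textbf{Structure of this paper:} Section \ref{sec:setup} defines the model and the process $Z_n$. Section \ref{sec:alt} contains the limit theorem (cf.\ Theorem \ref{thm:main}) and its proof. It ends with three examples, which are not used in the proof.

\medskip
\noindent\textbf{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm, $\wedge$ and $\vee$ for minimum and maximum, and $\Rightarrow$ for weak convergence. About the Skorokhod topology on $D([0,1]^2,\R)$ we only use that it is induced by a metric bounded by the uniform distance (cf.\ \cite{BW71}).

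\section{Setup}\label{sec:setup}

Consider an exponential family of densities on $\R^m$ with respect to a $\sigma$-finite measure,
\[f(x;\theta)=\exp\left(\theta^TT(x)+S(x)-A(\theta)\right)\1_{\{x\in C\}},\qquad \theta\in\Theta\subset\R^d.\]
The parameters $\theta^{(1)}$ and $\theta^{(2)}$ before and after the change depend on the sample size $n$. We mostly suppress this dependence.

\begin{Ass}\label{ass:par}
We have $\theta^{(1)}\neq\theta^{(2)}$, and both converge to an interior point $\theta_A$ of $\Theta$ at which $\Sigma_A:=A''(\theta_A)$ is positive definite.
\end{Ass}

For each $n$, let $(X_{1,i},X_{2,i})$, $i=1,\dots,n$, be iid pairs with $X_{l,i}\sim f(\cdot\,;\theta^{(l)})$. If the change occurs at $k^*$, one observes $X_i=X_{1,i}$ for $i\leq k^*$ and $X_i=X_{2,i}$ for $i>k^*$. Put
\[\tau_l:=A'(\theta^{(l)}),\qquad \tau_A:=A'(\theta_A),\qquad \delta:=\|\tau_1-\tau_2\|,\qquad \xi_{l,i}:=T(X_{l,i})-\tau_l.\]
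In the interior of $\Theta$, the function $A$ is smooth and its derivatives are the cumulants of $T$. Thus $\tau_l\to\tau_A$, and the $\xi_{l,i}$ are centered, with covariance matrices tending to $\Sigma_A$ and fourth moments bounded in $n$. By the inverse function theorem, $A'$ has a smooth inverse $\inv A'$ on a ball around $\tau_A$. We take $n$ so large that $\tau_1$ and $\tau_2$ are distinct points of this ball. The function $H(x):=x^T\inv A'(x)-A(\inv A'(x))$ satisfies $H'=\inv A'$ and $H''(\tau_A)=\Sigma_A^{-1}$.

The log-likelihood ratio for a change at $k$ is
\[S_n(k)=kH\Big(\frac1k\sum_{i\leq k}T(X_i)\Big)+(n-k)H\Big(\frac1{n-k}\sum_{i>k}T(X_i)\Big)-nH\Big(\frac1n\sum_{i\leq n}T(X_i)\Big),\]
whenever these terms are defined, and $Z_n$ is its linear Taylor term at the expectations of the three averages. Explicitly, let $k,k^*\in\{1,\dots,n-1\}$, $t=k/n$, and $\lambda=k^*/n$. The proportions of pre-change observations among the first $k$ and among the last $n-k$ observations are
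\[a:=\frac{t\wedge\lambda}{t}\qquad\text{and}\qquad b:=\frac{\lambda-t\wedge\lambda}{1-t}.\]
With $h_n(x):=H'(x\tau_1+(1-x)\tau_2)^T$ and $U_j:=\sum_{i\leq j\wedge k^*}\xi_{1,i}+\sum_{k^*<i\leq j}\xi_{2,i}$, we set
\begin{equation}\label{eq:Z}
Z_n(t,\lambda):=h_n(a)U_k+h_n(b)(U_n-U_k)-h_n(\lambda)U_n.
\end{equation}
This is (4.8) and (4.9) of \cite{M22} in one formula. As in that work, $Z_n$ is zero on the boundary of $[0,1]^2$, and $Z_n(t,\lambda):=Z_n(\lfloor nt\rfloor/n,\lfloor n\lambda\rfloor/n)$ off the grid.

Only one direction in $\R^d$ will matter. Define
\[\sigma_n^2:=\frac{(\tau_1-\tau_2)^TH''(\tau_A)(\tau_1-\tau_2)}{\delta^2},\qquad u_n:=\frac{H''(\tau_A)(\tau_1-\tau_2)}{\delta\sigma_n},\qquad \eta_{l,i}:=u_n^T\xi_{l,i}.\]
The number $\sigma_n^2$ lies between the extreme eigenvalues of $\Sigma_A^{-1}$, so $1/\sigma_n$ and $u_n$ are bounded. Since $u_n^T\Sigma_Au_n=1$, we have $\E[\eta_{l,1}^2]\to1$ for $l=1,2$.

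\begin{Ass}\label{ass:rho}
The limit $\rho:=\lim_{n\to\infty}\E[\eta_{1,1}\eta_{2,1}]$ exists.
\end{Ass}

\begin{Rmk}
The hypotheses of \cite[Theorem 4.5]{M22} imply both assumptions for large $n$. Independent sequences give $\rho=0$. For the normal family, $T(x)=(x,xx^T)$ and $\theta$ lie in the subspace of $\R^m\times\R^{m\times m}$ with symmetric second component, which we take as our Euclidean space $\R^d$. In it, $\Theta$ is open, and $A''$ is positive definite because a nonconstant polynomial of a nondegenerate normal vector has positive variance. The further conditions of \cite{M22}, on the law of the change point and on the rate of $\|\theta^{(1)}-\theta^{(2)}\|$, will not be needed.
\end{Rmk}

\section{Asymptotics under the alternative}\label{sec:alt}

We use Donsker's theorem in the following textbook form (cf.\ e.g.\ \cite{B99}), and recall its proof because the laws vary with $n$.

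\begin{Lem}\label{lem:donsker}
For each $n$, let $\zeta_1,\dots,\zeta_n$ be iid centered vectors in $\R^2$ whose covariance matrix tends to $\Gamma$ and whose fourth moments are bounded in $n$. Then the linear interpolation of $k/n\mapsto n^{-1/2}\sum_{i\leq k}\zeta_i$ converges weakly in $C([0,1],\R^2)$ to a Brownian motion with covariance matrix $\Gamma$.
\end{Lem}

\begin{proof}
Lyapunov's central limit theorem gives the finite-dimensional distributions. The increment over $[s,t]$ has the form $\sum_ic_i\zeta_i$ with $\sum_ic_i^2\leq t-s$. Its fourth moment is therefore at most a constant times $(t-s)^2$, and Kolmogorov's criterion gives tightness.
\end{proof}

For $w=(w_1,w_2)\in C([0,1],\R^2)$, let
\[w^\lambda(t):=w_1(t\wedge\lambda)+w_2(t)-w_2(t\wedge\lambda)\]
be the path that follows $w_1$ up to time $\lambda$ and the increments of $w_2$ afterwards. Define
\[\Phi w(t,\lambda):=g(t,\lambda)\left(w^\lambda(t)-tw^\lambda(1)\right),\qquad g(t,\lambda):=\frac{t\wedge\lambda-t\lambda}{t(1-t)}=\frac{\lambda}{t}\wedge\frac{1-\lambda}{1-t},\]
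where $g(t,\lambda):=0$ for $t\in\{0,1\}$. Note that $0\leq g\leq1$ and that $g$ vanishes on the boundary of the square. Finally, put $\varphi_t(s):=\1_{\{s\leq t\}}-t$.

\begin{The}[Limit of $Z_n$]\label{thm:main}
Suppose that Assumptions \ref{ass:par} and \ref{ass:rho} hold, and let $W=(W_1,W_2)$ be a planar Brownian motion with unit variances and correlation $\rho$. Then
\[\widetilde Z_n:=(n\delta^2\sigma_n^2)^{-1/2}Z_n\Rightarrow\Phi W\]
in the Skorokhod topology on $D([0,1]^2,\R)$. The limit is a continuous centered Gaussian process with covariance
\begin{equation}\label{eq:cov}
c_\rho((t,\lambda),(t',\lambda'))=g(t,\lambda)g(t',\lambda')\left(t\wedge t'-tt'-(1-\rho)\int_{\lambda\wedge\lambda'}^{\lambda\vee\lambda'}\varphi_t\varphi_{t'}\,ds\right).
\end{equation}
In particular, if $\sigma_n\to\sigma_A$, then $(n\delta^2)^{-1/2}Z_n\Rightarrow\sigma_A\Phi W$.
\end{The}

\begin{Cor}\label{cor:bridge}
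If $\rho=1$, then $\Phi W(t,\lambda)=g(t,\lambda)B(t)$ for a Brownian bridge $B$. Its covariance is zero if one of the two points is on the boundary of the square, and otherwise
\[c_1((t,\lambda),(t',\lambda'))=\begin{cases}
(1-\lambda)(1-\lambda')\min\big\{\frac{t}{1-t},\frac{t'}{1-t'}\big\},& t\leq\lambda,\ t'\leq\lambda',\\[3pt]
(1-\lambda)\lambda'\min\big\{\frac{t(1-t')}{(1-t)t'},1\big\},& t\leq\lambda,\ t'>\lambda',\\[3pt]
\lambda(1-\lambda')\min\big\{\frac{(1-t)t'}{t(1-t')},1\big\},& t>\lambda,\ t'\leq\lambda',\\[3pt]
\lambda\lambda'\min\big\{\frac{1-t}{t},\frac{1-t'}{t'}\big\},& t>\lambda,\ t'>\lambda'.
\end{cases}\]
Thus $\sigma_A^2c_1$ is the covariance stated in \cite[Theorem 4.5]{M22}. The functions $c_\rho$ and $c_1$ always agree where $\lambda=\lambda'$, but they agree everywhere only if $\rho=1$.
\end{Cor}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $V_n$ be the linear interpolation of $k/n\mapsto n^{-1/2}\sum_{i\leq k}(\eta_{1,i},\eta_{2,i})$. Lemma \ref{lem:donsker} gives $V_n\Rightarrow W$. By Kolmogorov's maximal inequality,
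\[M_n:=n^{-1/2}\max_{l=1,2}\,\max_{k\leq n}\Big\|\sum_{i\leq k}\xi_{l,i}\Big\|=\mathcal O_{\Pro}(1).\]

\textit{Factorization:} We have $h_n'(x)=(\tau_1-\tau_2)^TH''(x\tau_1+(1-x)\tau_2)$. As $H''$ is continuous at $\tau_A$ and $1/\sigma_n$ is bounded,
\[\varepsilon_n:=\max_{x\in[0,1]}\Big\|\frac{h_n'(x)}{\delta\sigma_n}-u_n^T\Big\|\to0.\]
At an interior grid point $(t,\lambda)=(k/n,k^*/n)$, definition \eqref{eq:Z} reads
\[\widetilde Z_n(t,\lambda)=\frac{h_n(a)-h_n(\lambda)}{\delta\sigma_n}\,\frac{U_k}{\sqrt n}+\frac{h_n(b)-h_n(\lambda)}{\delta\sigma_n}\,\frac{U_n-U_k}{\sqrt n}.\]
The two coefficients are within $\varepsilon_n$ of $(a-\lambda)u_n^T$ and $(b-\lambda)u_n^T$, and
\begin{equation}\label{eq:key}
a-\lambda=(1-t)\,g(t,\lambda),\qquad b-\lambda=-t\,g(t,\lambda).
\end{equation}
Replacing the coefficients by these values turns $\widetilde Z_n(t,\lambda)$ into
\[g(t,\lambda)\,n^{-1/2}u_n^T(U_k-tU_n)=\Phi V_n(t,\lambda).\]
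Since $\|U_j\|\leq3\sqrt nM_n$ for all $j$ and $k^*$, we obtain
\begin{equation}\label{eq:approx}
|\widetilde Z_n(t,\lambda)-\Phi V_n(t,\lambda)|\leq9\varepsilon_nM_n.
\end{equation}
This also holds at grid points on the boundary, where both terms are zero.

\textit{Passage to the limit:} For continuous $w$, the function $(t,\lambda)\mapsto w^\lambda(t)-tw^\lambda(1)$ is continuous and vanishes for $t\in\{0,1\}$. The weight $g$ is bounded, and continuous where $0<t<1$. Hence $\Phi w$ is continuous on the closed square, and $\|\Phi w\|_\infty\leq6\|w\|_\infty$. So $\Phi$ is a continuous linear map into $C([0,1]^2,\R)$, and $\Phi V_n\Rightarrow\Phi W$ in that space. In particular, by tightness in $C([0,1]^2,\R)$, the largest oscillation $\omega_n$ of $\Phi V_n$ over a grid cell tends to zero in probability. By \eqref{eq:approx},
\[\|\widetilde Z_n-\Phi V_n\|_\infty\leq9\varepsilon_nM_n+\omega_n=o_{\Pro}(1),\]
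and therefore $\widetilde Z_n\Rightarrow\Phi W$.

\textit{Covariance:} In terms of Wiener integrals of step functions,
\[\Phi W(t,\lambda)=g(t,\lambda)\left(\int_0^\lambda\varphi_t\,dW_1+\int_\lambda^1\varphi_t\,dW_2\right),\]
which is a centered Gaussian process. The integrators belonging to $\lambda$ and $\lambda'$ coincide, except between $\lambda$ and $\lambda'$, where their correlation is $\rho$. Together with $\int_0^1\varphi_t\varphi_{t'}\,ds=t\wedge t'-tt'$, this gives \eqref{eq:cov}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bridge}]
If $\rho=1$, then $W^\lambda=W_1$ for all $\lambda$, and we take $B(t)=W_1(t)-tW_1(1)$. For the table, use $t\wedge t'-tt'=\min\{t(1-t'),t'(1-t)\}$, and that $g(t,\lambda)$ equals $(1-\lambda)/(1-t)$ for $t\leq\lambda$ and $\lambda/t$ for $t>\lambda$. The integral in \eqref{eq:cov} vanishes if $\lambda=\lambda'$, whereas for $0<t<t'<1$,
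\[c_\rho((t,t),(t',t'))=t(1-t')\big(1+(1-\rho)(t'-t)\big).\qedhere\]
\end{proof}

\begin{Exp}[Common noise]\label{ex:common}
If $\E\|T(X_{1,1})-T(X_{2,1})\|^2\to0$, then $\E[(\eta_{1,1}-\eta_{2,1})^2]\to0$ and hence $\rho=1$. For normal laws $\mathcal N(\mu_l,C_l)$, this holds in the usual signal plus noise representation $X_{l,i}=\mu_l+C_l^{1/2}N_i$ with iid standard normal vectors $N_i$. Indeed, the entries of $T(X_{1,1})-T(X_{2,1})$ are then polynomials of degree at most two in $N_1$ whose coefficients tend to zero. In this case the conclusion of \cite[Theorem 4.5]{M22} holds as printed.

Suppose that the change point $k_n^*$ is a stopping time of the sequence $(X_{1,i})$. The event $\{k_n^*=j\}$ is determined by $X_{1,1},\dots,X_{1,j}$, and these are independent of $(X_{2,i})_{i>j}$. So the joint law of $k_n^*$ and the observations does not depend on how $X_{1,i}$ and $X_{2,i}$ are coupled, and one is free to choose common noise.
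\end{Exp}

\begin{Exp}[Independent regimes]\label{ex:cov}
The correction for $\rho=0$ can be checked without any limit theorem. Let the sequences be independent, with $X_{1,i}\sim\mathcal N(0,1)$ and $X_{2,i}\sim\mathcal N(\delta,1)$, and let the variance be known. Then $H(x)=x^2/2$ and $\sigma_n=1$. For $t=k/n$,
\[\widetilde Z_n(t,t)=-\frac{1-t}{\sqrt n}\sum_{i\leq k}X_{1,i}+\frac{t}{\sqrt n}\sum_{i>k}(X_{2,i}-\delta).\]
If $3$ divides $n$, the values at $t=1/3$ and $t=2/3$ are jointly normal with covariance $2/27+2/27=4/27$. This agrees with $c_0$, while Theorem 4.5 and Corollary 4.6 of \cite{M22} give $1/9$. The discrepancy arises in the covariance calculation of \cite{M22}, where cross moments of the two independent partial sum processes are given nonzero limits.
\end{Exp}

Theorem \ref{thm:main} describes fluctuations of order $\sqrt{n\delta^2}$. It says nothing about the finer behavior of $S_n$ near a data-dependent change point. The last example explains why we do not go on to deduce the bound $\delta^2|\hat k_n-k_n^*|=\mathcal O_{\Pro}(1)$ for the maximizer $\hat k_n$ of $S_n$, which is asserted in \cite[Theorem 4.10]{M22} and implied by \cite[Theorem 4.12]{M22}.

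\begin{Exp}[The rate of the estimator needs a further hypothesis]
In the model of Example \ref{ex:cov}, put $L=\lceil\log\log n\rceil$ and $\delta=L^{-1/3}$. Let $k_n^*$ be the first $k\geq n/2$ with $X_{1,i}>1$ for all $k-2L<i\leq k$, capped at $n-1$. A given block of length $2L$ has this property with probability at least $(\log n)^{-c}$ for a constant $c$. Considering disjoint blocks, we get $k_n^*/n\to1/2$ in probability.

With $\bar X$ the sample mean and $D(k):=\sum_{i\leq k}(\bar X-X_i)$, we have $2S_n(k)=nD(k)^2/(k(n-k))$. Let $j=k_n^*-2L$. The following estimates are uniform over $|k-k_n^*|\leq L$. From $M_n=\mathcal O_{\Pro}(1)$ we get $\bar X=\delta(1/2+o_{\Pro}(1))$ and $D(k)=n\delta(1/4+o_{\Pro}(1))$. Since $k_n^*$ is independent of the second sequence,
\[D(j)-D(k)=\sum_{j<i\leq k}(X_i-\bar X)\geq L-3L|\bar X|-\mathcal O_{\Pro}(\sqrt L)=L(1-o_{\Pro}(1)).\]
So $D(j)/D(k)\geq1+L/(n\delta)$ with probability tending to one, while $k(n-k)/(j(n-j))=1+\mathcal O_{\Pro}(L/n)$. As $\delta\to0$, with probability tending to one $S_n(j)>S_n(k)$ for all these $k$, and then $\delta^2|\hat k_n-k_n^*|\geq L^{1/3}\to\infty$.
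\end{Exp}

\noindent\textbf{Conclusion:} The identities \eqref{eq:key} reduce the two-parameter limit theorem to Donsker's theorem for two scalar random walks. The exponential family enters only through the continuity of $H''$ and the moments of $T$. The limit is a weighted Brownian bridge for every fixed $\lambda$, and its dependence across different values of $\lambda$ is determined by the single number $\rho$.

\end{document}
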